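# The Computational Complexity of Lower Bounds on Adversarial Robustness for Multiclass Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the cost of computing the learner-agnostic adversarial risk of a data set with $n$ points and $K$ classes in $\mathbb R^d$. The known exact formulations have exponentially many constraints in $K$. For $\ell_p$ attacks with $p<\infty$, we show that relaxing the adversarial budget by a factor $1+\gamma$ removes both $K$ and $d$ from the exponent. The running time becomes $n^{O(\gamma^{-\kappa})}$ times a polynomial, where $\kappa=2$ for $p=1$, $\kappa=1$ for $1<p\le2$, and $\kappa=p-1$ for $p\ge2$. This holds for the cross-entropy, the 0-1 loss, and every $\alpha$-logarithmic loss. Under the weak exponential time hypothesis, we prove that each of these values of $\kappa$ is optimal. More generally, the better of our algorithm and the truncation of class interactions has an essentially optimal exponent, jointly in $K$, $\gamma$ and the additive error. For $\ell_\infty$ attacks there is a threshold at the factor two. Below it, approximating the optimal cross-entropy within $0.99\log K$ is NP-hard. A polynomial-size convex relaxation is also available for every convex loss and every transport cost that is a nondecreasing function of the $\ell_p$ distance, $p<\infty$.

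## 1. Introduction

This paper is about the computation of the minmax value

$$
V(\varepsilon):=\inf_{f}R_\varepsilon(f),\qquad R_\varepsilon(f):=\frac1n\sum_{j=1}^n\ \sup_{\|z-x_j\|\le\varepsilon}\ell(f(z),y_j).\tag{1}
$$

Here $x_1,\dots,x_n\in\mathbb R^d$ are data points with labels $y_j\in\mathcal Y=\{1,\dots,K\}$, the norm is the $\ell_p$ norm, and $\varepsilon>0$ is the adversarial budget. The infimum runs over all Borel maps $f$ from $\mathbb R^d$ to the probability simplex $\Delta_{\mathcal Y}$. Thus $V(\varepsilon)$ is the best lower bound for adversarial training that is valid for all architectures.

We mostly work with the $\alpha$-logarithmic losses of [13], given for $\alpha\ge0$ by

$$
\ell(v,i)=\beta(v_i),\qquad \beta(t)=\int_t^1s^{-\alpha}\,ds .
$$

The case $\alpha=0$ is the 0-1 loss and $\alpha=1$ is the cross-entropy. One always has $0\le V(\varepsilon)\le\beta(1/K)$. The upper value is the risk of guessing uniformly.

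Let $\mathcal H_\varepsilon$ be the family of nonempty sets $A\subseteq[n]$ whose points lie in a common ball of radius $\varepsilon$. García Trillos and García Trillos [13], extending results for the 0-1 loss in [10, 14], showed that (1) is the $\alpha$-fair packing problem

$$
V(\varepsilon)=\min\Big\{\frac1n\sum_j\beta(\psi_j):\ \psi\ge0,\ \ \sum_{j\in A}\psi_j\le1\ \text{ for all }A\in\mathcal H_\varepsilon\text{ with distinct labels}\Big\}.\tag{2}
$$

Indeed, a classifier $f$ gives the feasible vector $\psi_j=\inf_{\|z-x_j\|\le\varepsilon}f_{y_j}(z)$. Conversely, a feasible $\psi$ gives a classifier with

$$
f_i(z)\ge\max\{\psi_j:\ y_j=i,\ \|x_j-z\|\le\varepsilon\},\tag{3}
$$

because these maxima (with $\max\emptyset=0$) sum to at most one.

Problem (2) is convex, but it can have $(n/K)^K$ constraints. Existing computations either keep only the constraints with $|A|\le L$ for a small $L$ [10, 13, 15], or search for constraints heuristically [21]. This leaves two questions. Can the sharp bound be computed efficiently when there are many classes and the dimension is high? Can any algorithm do better than truncation? We answer both, up to approximation, for every $\ell_p$ norm.

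### 1.1. Main results

Throughout, $\alpha$ and $p$ are fixed rationals, and $p=\infty$ is allowed. All inputs are rational, and $B$ denotes their total bit length. For $\gamma\in(0,1)$ and $\delta>0$, a *$(\gamma,\delta)$-estimate* is a number $\hat V$ with

$$
V(\varepsilon)-\delta\le\hat V\le V((1+\gamma)\varepsilon).
$$

It is a valid lower bound for every model at budget $(1+\gamma)\varepsilon$. Up to $\delta$, it is at least as good as the best bound at budget $\varepsilon$. Define

$$
\kappa=\begin{cases}2,&p=1,\\1,&1<p\le2,\\p-1,&2\le p\le\infty,\end{cases}\qquad L^*=\min\{L\in[K]:\ \beta(1/K)-\beta(1/L)\le\delta\},
$$

and, with the convention $\gamma^{-\infty}=\infty$,

$$
E(K,\gamma,\delta):=\min\{L^*,\ \gamma^{-\kappa}\}.
$$

Our first two theorems identify $E$ as the exponent of the problem.

**Theorem 1.** *There is a deterministic algorithm that runs in time $n^{O(E(K,\gamma,\delta))}(BK/\delta)^{O(1)}$ and returns a number $\hat V$ and an explicit classifier $f$ with*

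$$
R_\varepsilon(f)-\delta\le\hat V\le V((1+\gamma)\varepsilon).
$$

*In particular, $\hat V$ is a $(\gamma,\delta)$-estimate. The implied constants depend only on $p$ and $\alpha$.*

**Remark 2.** For $p<\infty$ and fixed $\gamma$, the running time is polynomial in $n$, $K$, $d$ and $1/\delta$. The exponent $L^*$ comes from truncation, whose worst-case error we compute exactly in Proposition 10.

The matching lower bound uses the weak exponential time hypothesis. It uses neither ETH nor Gap-ETH; see [19] for the status of ETH and for hypotheses of this weaker kind.

**Assumption 3.** There is no $\zeta>0$ for which satisfiability of 3-CNF formulas with $s$ clauses can be decided in time $2^{O(s^{1-\zeta})}$.

**Theorem 4.** *Suppose Assumption 3 holds, and let $\zeta\in(0,1)$ and $C\ge1$. Let $(K_t,\gamma_t,\delta_t)_{t\ge3}$ be any sequence of parameters, computable in time $t^{O(1)}$, with*

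$$
E(K_t,\gamma_t,\delta_t)\ge t,\qquad K_t\le t^C .
$$

*Then no algorithm computes $(\gamma_t,\delta_t)$-estimates, for all $t$ and all data sets with $K_t$ classes, in time $O(2^{t^C}B^{t^{1-\zeta}})$. In that time one cannot even distinguish*

$$
V(\varepsilon)=\beta(1/K_t)\qquad\text{from}\qquad V((1+\gamma_t)\varepsilon)\le\beta(2/t).\tag{4}
$$

**Remark 5.** The exponent $O(E)$ therefore cannot be lowered to $E^{1-\zeta}$ in any regime with polynomially related parameters. The hard data sets have classes of equal size and features in $\{0,\pm1\}$. Remark 15 adds an unconditional statement: the number of balls used by our algorithm is optimal up to the constant in the exponent.

The next result needs only $\mathrm P\ne\mathrm{NP}$.

**Theorem 6.**

*(a) Let $p=\infty$ and fix $\gamma,\zeta\in(0,1)$. It is NP-hard to distinguish $V(\varepsilon)=\beta(1/K)$ from $V((1+\gamma)\varepsilon)\le\beta(K^{-\zeta})$. For $\gamma=1$, on the other hand, the output of Theorem 1 can be computed in time $(BK/\delta)^{O(1)}$.*

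*(b) Let $1<p<\infty$. Computing $(\gamma,\delta)$-estimates is NP-hard for some $\gamma,\delta\ge B^{-O(1)}$.*

Finally, we consider the general losses and transport costs of [13]. Let $\ell\ge0$ be any loss that is convex in its first argument. Let $h:[0,\infty)\to[0,\infty]$ be nondecreasing with $h(0)=0$. Set

$$
V_h:=\inf_f\frac1n\sum_j\sup_z\big\{\ell(f(z),y_j)-h(\|x_j-z\|)\big\},\qquad h_\gamma(r):=h\big(r/(1+\gamma)\big).
$$

Points of infinite cost are omitted from such suprema. The choice $h(r)=(r/\tau)^q$ gives the $q$-Wasserstein penalty.

**Theorem 7.** *Let $p<\infty$. In time $B^{(2/\gamma)^{O(1)}}$ one can compute a finite set $\mathcal Z\subset\mathbb R^d$, depending only on $p$, $\gamma$ and the points $x_j$, such that for all labels, all $\ell$ and all $h$,*

$$
V_h\ \le\ \inf_{(v^z)\in\Delta_{\mathcal Y}^{\mathcal Z}}\ \frac1n\sum_j\max_{z\in\mathcal Z}\big\{\ell(v^z,y_j)-h_\gamma(\|x_j-z\|)\big\}\ \le\ V_{h_\gamma}.
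$$

The middle term is a convex program in $K|\mathcal Z|$ variables.

### 1.2. Main results for specific loss functions

#### 1.2.1. Cross-entropy loss

Here $L^*=\lceil Ke^{-\delta}\rceil$. To guarantee a constant additive error, truncation must keep interactions among a constant fraction of all classes. Relaxing the budget avoids this.

**Corollary 8.** *Let $\alpha=1$ and $p<\infty$. A $(\gamma,\delta)$-estimate can be computed in time $n^{O(\gamma^{-\kappa})}(BK/\delta)^{O(1)}$. Under Assumption 3, for no $\zeta\in(0,1)$ is this possible in time $2^{(K/\gamma)^{O(1)}}B^{O(\gamma^{-\kappa+\zeta})}$, even with additive error $(1-\zeta)\log K$.*

#### 1.2.2. The 0-1 loss

Here $L^*=\lceil K/(1+K\delta)\rceil$, so truncation is itself an approximation scheme.

**Corollary 9.** *Let $\alpha=0$, $\delta\le1$ and $E_0=\min\{K,1/\delta,\gamma^{-\kappa}\}$. A $(\gamma,\delta)$-estimate can be computed in time $n^{O(E_0)}(BK/\delta)^{O(1)}$. Under Assumption 3, for no $\zeta>0$ is this possible in time $2^{(K/(\gamma\delta))^{O(1)}}B^{O(E_0^{1-\zeta})}$.*

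For $\ell_\infty$ attacks, Theorem 4 says that truncation is essentially optimal among all algorithms, for every $\alpha$.

### 1.3. Related literature

With two classes, efficient algorithms are known for the 0-1 loss [6] and the cross-entropy [7]. The multiclass problem was formulated through multimarginal transport in [14], through conflict hypergraphs in [10], and for general losses in [13]. The algorithms in [10, 15] truncate interactions. For $\alpha=0$, the error bound of Proposition 10 follows from the truncation estimate in [15]. The genetic method of [21] is not guaranteed to reach the optimum. The NP-hardness noted in [10] concerns deterministic classifiers, for which the problem is not convex. Ordinary Wasserstein barycenters are NP-hard to compute [1], but that problem has a different objective. We know of no earlier hardness result for (1). We also know of no earlier approximation scheme for the cross-entropy that is polynomial in both $K$ and $d$.

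Several ideas in our proofs come from other settings. Relaxing the radius was used for the densest ball problem in [5]. Our covering argument for $1<p<\infty$ adapts the Euclidean coreset argument of Bădoiu and Clarkson [3]; uniform convexity is put to a similar use in [17]. For $p=1$ we use the perceptron argument. An exponent close to $\gamma^{-2}$ appears for the closest substring problem in [2]. In the Euclidean case, sets with the property behind Theorem 7 were constructed by Shenmaier [22].

For the lower bounds, it is not enough that finding one ball with many classes is hard, since one such ball may have a negligible effect on the average (1). We must write down a data set that can be confused *in its entirety* whenever a formula is satisfiable, without knowing a satisfying assignment. We do so with the private computation protocol of Feige, Kilian and Naor [12]. Broadbent and Grilo [8] used zero knowledge in a similar way for a quantum marginal problem. Grouping constraints to obtain running time lower bounds is standard; see, for example, [18]. Our embedding for $p<2$ is a variant of min-hashing [9]. Theorem 6 uses the Cayley graph construction of [16].

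### 1.4. Outline

Section 2.1 proves Theorem 1. Section 2.2 proves Theorem 4, and Section 2.3 deduces the corollaries. Theorems 6 and 7 are proved in the appendices.

*Additional notation.* Balls are closed. For nonempty $T\subseteq[n]$, $\operatorname{rad}(T)$ is the least radius of a ball containing all $x_j$, $j\in T$. The ellipsoid method computes this radius, and a rational center, to any prescribed number of bits of accuracy in the radius in polynomial time. We write $\oplus$ for addition modulo two and $e_\sigma$ for standard basis vectors.

## 2. Proofs

### 2.1. Proof of Theorem 1

Let $V_L(\varepsilon)$ be the value of (2) when only the constraints with $|A|\le L$ are kept.

**Proposition 10.** *Let $L\in[K]$ and $\Delta=\beta(1/K)-\beta(1/L)$. Define*

$$
\Theta(t)=\min\{s\in[0,1]:\beta(s)\le\beta(t)+\Delta\}.
$$

*If $\psi$ is feasible for the truncated problem, then $(\Theta(\psi_j))_j$ is feasible for (2). Hence $0\le V(\varepsilon)-V_L(\varepsilon)\le\Delta$. The upper bound is attained by $K$ coincident points with distinct labels.*

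*Proof.* The function $\Theta$ is continuous and nondecreasing, with $\Theta(0)=0$, $\Theta(t)\le t$ and $\Theta(1/L)=1/K$. For $\alpha=1$ we have $\Theta(t)/t=L/K$. Otherwise,

$$
\Theta(t)/t=\big(1-(1-\alpha)\Delta\,t^{\alpha-1}\big)_+^{1/(1-\alpha)}.
$$

Wherever $\Theta>0$, we have $\Theta'(t)=(\Theta(t)/t)^\alpha\le1$.

Fix $A\in\mathcal H_\varepsilon$ with distinct labels. Sort the values $\psi_j$, $j\in A$, and add zeros to obtain $t_1\ge\dots\ge t_K$. By assumption, $t_1+\dots+t_L\le1$.

If $\alpha\ge1$, then $\Theta(t)/t$ is nonincreasing, so $\Theta$ is concave. The mean of the $t_i$ is at most $1/L$. Therefore $\sum_i\Theta(t_i)\le K\Theta(1/L)=1$.

If $\alpha<1$, then $\Theta(t)/t$ and $t-\Theta(t)$ are nondecreasing. Since $t_L\le1/L$, we have $K\Theta(t_L)\le Lt_L$. Therefore

$$
\sum_i\Theta(t_i)\le 1-L\big(t_L-\Theta(t_L)\big)+(K-L)\Theta(t_L)\le1 .
$$

For $K$ coincident points, convexity and symmetry give $V=\beta(1/K)$ and $V_L=\beta(1/L)$. ∎

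The second algorithm keeps interactions of all orders and collects them into a small number of slightly larger balls.

**Proposition 11.** *Let $p<\infty$. In time $n^{O(\gamma^{-\kappa})}B^{O(1)}$ one can compute $n^{O(\gamma^{-\kappa})}$ balls of radius $(1+\gamma)\varepsilon$ such that the points of every $A\in\mathcal H_\varepsilon$ lie in one of them.*

*Proof.* Rescale so that $\varepsilon=1$, and assume $n\ge2$.

**Case 1: $1<p<\infty$.** Put $q=\max\{2,p\}=\kappa+1$ and $c=\min\{1,p-1\}$. Clarkson's inequality for $p\ge2$, and the 2-uniform convexity inequality for $p\le2$ (see [4] for both), give

$$
\Big\|\frac{u+w}2\Big\|^q+c\,\Big\|\frac{u-w}2\Big\|^q\le\frac{\|u\|^q+\|w\|^q}2 .\tag{5}
$$

Let $a=c/(q4^q)$ and $\iota=a(\gamma/2)^q$. For each nonempty $T\subseteq[n]$, let $z_T$ be a computed point within distance $\operatorname{rad}(T)+\iota$ of all points of $T$. We show that the centers $z_T$ with $|T|=O(\gamma^{-\kappa})$ suffice.

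Fix $A\in\mathcal H_1$ and start from a singleton $T_1\subseteq A$. Write $z_t=z_{T_t}$, $r_t=\operatorname{rad}(T_t)\le1$ and $D_t=1+\gamma/2-r_t$. As long as some $j\in A$ has $\|x_j-z_t\|>1+\gamma$, set $T_{t+1}=T_t\cup\{j\}$. Then

$$
\|z_{t+1}-z_t\|\ge1+\gamma-r_{t+1}-\iota\ge D_{t+1}.
$$

Apply (5) to $x_l-z_t$ and $x_l-z_{t+1}$ for each $l\in T_t$. Using the midpoint of $z_t$ and $z_{t+1}$ as a center for $T_t$, we obtain

$$
r_t^q\le(r_{t+1}+\iota)^q-c2^{-q}D_{t+1}^q .
$$

Since $r_{t+1}+\iota\le2$, the mean value theorem gives

$$
D_t-D_{t+1}=r_{t+1}-r_t\ge2aD_{t+1}^q-\iota\ge aD_{t+1}^q .
$$

So at most $1+s^{1-q}/a$ of the numbers $D_t$ lie in an interval $[s,2s)$. All of them lie in $[\gamma/2,3/2]$. Summing over dyadic intervals shows that the process stops after $O(\gamma^{1-q})$ steps, as required.

**Case 2: $p=1$.** Define $\Phi:\mathbb R^d\to L^2([d]\times\mathbb R)$ by $\Phi(x)(l,s)=\mathbf 1_{s<x(l)}-\mathbf 1_{s<0}$. Then $\Phi(0)=0$ and $\|\Phi(x)-\Phi(z)\|_{L^2}^2=\|x-z\|$.

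Let the points of $A$ lie within distance $1$ of $z$. Translate so that one of them is the origin, and let $J=\{j:\|x_j\|\le2\}\supseteq A$. Start from $w=0$. As long as some $j\in J$ has

$$
|\langle\Phi(x_j),w-\Phi(z)\rangle|>\gamma/4,
$$

add $\pm\frac\gamma8\Phi(x_j)$ to $w$, with sign opposite to that of the inner product. The quantity $\|w-\Phi(z)\|_{L^2}^2$ is initially at most $1$, and each step lowers it by at least $\gamma^2/16-\gamma^2/32$. So there are at most $32/\gamma^2$ steps.

For the final $w$, the score $g_w(j)=\|x_j\|-2\langle\Phi(x_j),w\rangle$ satisfies

$$
\big|\,g_w(j)+\|z\|-\|x_j-z\|\,\big|\le\gamma/2\qquad(j\in J).
$$

The sublevel set $\{j\in J:g_w(j)\le1+\gamma/2-\|z\|\}$ thus contains $A$ and has radius at most $1+\gamma$.

The algorithm enumerates the $n$ origins, the $n^{O(\gamma^{-2})}$ signed sums $w$, and the at most $n$ nonempty sublevel sets of each $g_w$. For each set it finds an optimal center by linear programming. The scores are computed from $2\langle\Phi(x),\Phi(x')\rangle=\|x\|+\|x'\|-\|x-x'\|$. ∎

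*Proof of Theorem 1.* For a family $\mathcal S$ of sets with union $[n]$, consider the convex program

$$
P(\mathcal S):=\min_{(v^S)\in\Delta_{\mathcal Y}^{\mathcal S}}\ \frac1n\sum_j\ \max_{S\in\mathcal S,\ S\ni j}\beta(v^S_{y_j}).\tag{6}
$$

If $\mathcal S\subseteq\mathcal H_{(1+\gamma)\varepsilon}$, then $P(\mathcal S)\le V((1+\gamma)\varepsilon)$. To see this, take $v^S$ to be the value of a given classifier at a center of $S$.

Let $\delta'=\min\{\delta,1/(2K)\}$. We solve (6) to accuracy $\delta'$ by linear programming. Choose a rational $\vartheta\in(0,1)$ with $\vartheta\ge(\delta'/K)^{O(1)}$ and $\vartheta\beta(1/K)\le\delta'/2$. The function $\beta_\vartheta(t)=\beta((1-\vartheta)t+\vartheta/K)$ is convex, $(K/\vartheta)^\alpha$-Lipschitz, and at most $\beta+\delta'/2$. We can therefore compute a maximum $\tilde\beta$ of $(K/\delta')^{O(1)}$ rational affine functions with $\beta_\vartheta\le\tilde\beta\le\beta+\delta'$ on $[0,1]$.

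Solve the linear program obtained from (6) by using $\tilde\beta$, and let $\hat V$ be its value minus $\delta'$. Then $\hat V\le P(\mathcal S)$. Mixing its solution with the uniform vector, with weight $\vartheta$, gives vectors $v^S$ whose objective in (6) is at most $\hat V+\delta'$. It remains to choose $\mathcal S$.

*Exponent $\gamma^{-\kappa}$.* Apply Proposition 11 with $\gamma/2$. For each center, form a set containing all points within distance $(1+\gamma/2)\varepsilon$ and none farther than $(1+\gamma)\varepsilon$. This needs only finite precision. The nonempty sets so obtained form $\mathcal S$. Define $f(z)=v^S$, where $S$ is the first member of $\mathcal S$ containing $\{j:\|x_j-z\|\le\varepsilon\}$. Then $f$ is Borel and $R_\varepsilon(f)\le\hat V+\delta'$.

*Exponent $L^*$.* Take an integer $L$ between $\min\{K,2L^*\}$ and $\min\{K,4L^*\}$. Since $|\beta'|\ge1$ on $(0,1]$, we have $\beta(1/K)-\beta(1/L)\le\delta-\delta'$. By computing radii approximately, find a family $\mathcal S\subseteq\mathcal H_{(1+\gamma)\varepsilon}$ of sets of size at most $L$ that includes all members of $\mathcal H_\varepsilon$ of size at most $L$. Then $\psi_j=\min_{S\ni j}v^S_{y_j}$ is feasible for the truncated problem. By Proposition 10, applying (3) to $\Theta(\psi)$ gives a classifier with $R_\varepsilon(f)\le\hat V+\delta$. ∎

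### 2.2. Proof of Theorem 4

Our reductions produce data sets in one of two extreme situations.

**Lemma 12.** *(a) Suppose the classes have equal size. Suppose there are random indices $j_1,\dots,j_K$, with $j_i$ uniform in class $i$, such that $\{j_1,\dots,j_K\}\in\mathcal H_\varepsilon$ always. Then $V(\varepsilon)=\beta(1/K)$.*

*(b) If no ball of radius $\varepsilon$ contains points of more than $L$ classes, then $V(\varepsilon)\le\beta(1/L)$.*

*Proof.* In (a), the objective of any feasible $\psi$ in (2) equals $\mathbb E\,\frac1K\sum_i\beta(\psi_{j_i})$. This is at least $\beta(1/K)$ because $\beta$ is convex and decreasing. In (b), the vector $\psi\equiv1/L$ is feasible. ∎

We start from Dinur's quasi-linear PCP theorem [11], combined with the bounded-occurrence reduction of [20]:

**(PCP)** *There are constants $\eta_0\in(0,1)$ and $D\in\mathbb N$, and a polynomial-time map that sends a 3-CNF formula with $s$ clauses to a 3-CNF formula $\phi$ with $M\le s(\log s)^{O(1)}$ clauses, in which each variable occurs at most $D$ times. If the input is satisfiable, so is $\phi$. Otherwise every assignment violates at least $\eta_0M$ clauses of $\phi$.*

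We may take $\eta_0$ rational. Fix $\eta=\eta_0/(360D)$ and the alphabet $\Sigma=\{0,1\}^{11}$.

The reduction passes through a combinatorial problem that does not involve the norm. For a large integer $k$, put

$$
\theta=2/k,\qquad L=\lceil64k/\eta^4\rceil .
$$

Let $\Lambda$ be a finite set, with subsets $U_1,\dots,U_K$ of size $\theta|\Lambda|$. A *word* is a map $\Lambda\to\Sigma$. A *selection* consists of a set $I\subseteq[K]$ with $|I|\ge L$ and partial words $w_i:U_i\to\Sigma$ for $i\in I$. Its *profile* is

$$
u(\lambda,\sigma)=\frac{|\{i\in I:\ \lambda\in U_i,\ w_i(\lambda)=\sigma\}|}{\theta|I|}.
$$

Note that $\frac1{|\Lambda|}\sum_{\lambda,\sigma}u(\lambda,\sigma)=1$. On such arrays we use the norm given by $\|u\|_\Lambda^2=\frac1{|\Lambda|}\sum_{\lambda,\sigma}u(\lambda,\sigma)^2$.

Let $\mathcal D$ be the set of arrays $u(\lambda,\cdot)=\frac12(e_{W(\lambda)}+e_{W'(\lambda)})$, where $W$ and $W'$ are words that differ in at least $20\eta|\Lambda|$ positions. A selection is *conflicting* if its profile satisfies $\|u-\bar u\|_\Lambda\le\eta$ for some $\bar u$ in the convex hull of $\mathcal D$. In that case

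$$
\|\bar u\|_\Lambda\le\sqrt{1-10\eta}\le1-5\eta,\qquad\|u\|_\Lambda\le1-4\eta .\tag{7}
$$

**Proposition 13.** *Let $\phi$ be an output of (PCP), let $k$ be at least a suitable constant, and let $k\le K\le M^{1/4}$. In time $2^{O((M/k)\log M)}$ one can construct sets $\Lambda,U_1,\dots,U_K$ as above, with $|\Lambda|=O(M)$, and lists $\mathcal W_i$ of partial words on $U_i$. The lists have a common length $2^{O(M/k)}$, may contain repetitions, and have the following properties.*

*(i) If $\phi$ is satisfiable, there is a random word $W$ such that each restriction $W|_{U_i}$ has the law of a uniformly chosen entry of $\mathcal W_i$.*

*(ii) Otherwise, every selection with $w_i\in\mathcal W_i$ is conflicting.*

*Proof.*

**Step 1: Nodes and links.** Add fewer than $k$ always-true clauses so that the number of clauses $M'$ is a multiple of $k$. Using fresh dummy variables, regard each clause as a function $Q:\{0,1\}^3\to\{0,1\}$ of three distinct variables. Then take two copies of the formula on disjoint sets of variables.

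Each clause $Q$ gives three *nodes* $\mathsf A_Q,\mathsf B_Q,\mathsf R_Q$, for a total of $N=6M'$. Each node has $2^{14}$ *states*. We write them as $(a,s,\rho)$ for $\mathsf A_Q$, as $(b,s,\rho)$ for $\mathsf B_Q$, and as $(F,g,g')$ for $\mathsf R_Q$. Here $a,b,s,g,g'\in\{0,1\}^3$ and $\rho,F:\{0,1\}^3\to\{0,1\}$. The entry $g'$ is only padding.

Nodes are joined by *links*. A state of a node assigns to each incident link a value, encoded in $\Sigma$, as follows.

| Link | Value from the first node | Value from the second node |
|---|---|---|
| $\mathsf A_Q\mathsf B_Q$ | $(s,\rho)$ | $(s,\rho)$ |
| $\mathsf A_Q\mathsf R_Q$ | the table $x\mapsto Q(a\oplus s\oplus x)\oplus\rho(x)$ | $F$ |
| $\mathsf B_Q\mathsf R_Q$ | $(b\oplus s,\ \rho(b\oplus s))$ | $(g,\ F(g)\oplus1)$ |
| $\mathsf A_Q\mathsf A_{Q'}$, one for each variable $v$ shared by $Q\ne Q'$ | the bit of $a$ for $v$ | the bit of $a$ for $v$ |
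| $\mathsf B_Q\mathsf B_{Q'}$, likewise | the bit of $b$ for $v$ | the bit of $b$ for $v$ |

All degrees are at most $3D$. Join each node to its twin in the other copy by links of constant value, until every degree equals $3D$. Let $\Lambda$ be the set of links, so that $|\Lambda|=9DM'$. Given states for all nodes, a link *agrees* if its two values coincide.

If the three links inside a clause $Q$ agree, then $g=b\oplus s$ and

$$
\rho(g)\oplus1=F(g)=Q(a\oplus b)\oplus\rho(g).
$$

Hence $Q(a\oplus b)=1$.

Given any states, assign to each variable $v$ the bit $a_v\oplus b_v$ read from one clause containing it. Every clause violated by this assignment has a disagreeing link at one of its nodes, and a link meets at most two clauses. If $\phi$ is unsatisfiable, at least $2\eta_0M\ge\eta_0M'$ clauses are violated. Consequently,

$$
\text{every choice of states has at least }\eta_0M'/2=20\eta|\Lambda|\text{ disagreeing links.}\tag{8}
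$$

**Step 2: Hiding a satisfying assignment.** Call two nodes *close* if they are twins or if their clauses share a variable. Each node is close to at most $9D$ nodes, itself included, and linked nodes are close. A set of nodes is *scattered* if no two distinct members are close.

Suppose $\phi$ is satisfiable. Draw independent uniform bits $a_v$, and define $b_v$ so that $(a_v\oplus b_v)_v$ is a fixed satisfying assignment. For each clause, independently draw uniform $s,\rho,g'$, and set

$$
g=b\oplus s,\qquad F(x)=Q(a\oplus s\oplus x)\oplus\rho(x).
$$

Then all links agree. Let $W$ be the word of their values.

The states of $\mathsf A_Q$ and $\mathsf B_Q$ are each uniform. So is the state of $\mathsf R_Q$, because $(s,\rho)\mapsto(g,F)$ is a bijection for fixed $a,b$. The nodes of a scattered set depend on disjoint collections of independent random variables. *The joint state of any scattered set is therefore uniform.*

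**Step 3: Grouping the nodes.** Let $m=N/k$. We find scattered sets $G_1,\dots,G_K$ of size $m$ with

$$
|G_i\cap G_j|\le(1+\eta^2/2)\,m/k\qquad(i\ne j).\tag{9}
$$

Given the previous sets, sample each node independently with probability $(1+\eta^2/8)/k$. By Chebyshev's inequality, except with probability $O(Kk^2/N)=O(M^{-1/4})$, the sample has size at least $(1+\eta^2/16)m$ and satisfies (9) with all previous sets.

The expected number of sampled nodes that are close to another sampled node is $O(m/k)$. For large $k$, Markov's inequality shows that this number is at most $\eta^2m/16$ with probability at least $1/2$. Deleting these nodes and trimming to size $m$ gives the next set. Since such a set exists, exhaustive search finds one in time $N^{m+O(1)}$.

Let $U_i$ be the set of links incident to $G_i$. No link has both endpoints in $G_i$, so $|U_i|=3Dm=\theta|\Lambda|$. Each of the $2^{14m}$ joint states of $G_i$ defines a partial word on $U_i$, and these words form $\mathcal W_i$. Step 2 proves (i).

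**Step 4: Proof of (ii).** Fix a selection, together with joint states that define its partial words. For a node $o$, let

$$
H(o)=k\,|\{i\in I:o\in G_i\}|/|I|.
$$

The average of $H$ over the nodes is $1$. By (9),

$$
\frac1N\sum_o(H(o)-1)^2=\frac{k^2}{N|I|^2}\sum_{i,j\in I}|G_i\cap G_j|-1\le\frac k{|I|}+\frac{\eta^2}2\le\eta^2 .
$$

Now give each node $o$ a random state: pick a uniform $i\in I$ with $o\in G_i$ and use the state chosen by $i$. If there is no such $i$, use any state. Let $\nu_{o,\lambda}$ be the law of the value that $o$ assigns to an incident link $\lambda$. Then

$$
u(\lambda,\cdot)=\tfrac12\sum_{o\in\lambda}H(o)\,\nu_{o,\lambda}.
$$

Put $\bar u(\lambda,\cdot)=\frac12\sum_{o\in\lambda}\nu_{o,\lambda}$. By (8), $\bar u$ is the expectation of a random element of $\mathcal D$. Probability vectors have Euclidean norm at most one, and all nodes have the same degree. Hence

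$$
\|u-\bar u\|_\Lambda^2\le\frac1{|\Lambda|}\sum_\lambda\frac12\sum_{o\in\lambda}(H(o)-1)^2=\frac1N\sum_o(H(o)-1)^2\le\eta^2 .\qquad∎
$$

The exponent $\kappa$ appears when partial words are turned into points.

**Proposition 14.** *There is $c_p>0$ such that the following holds for all sufficiently large $k$ and all $\Lambda,U_1,\dots,U_K$ as above. There are a dimension $d\le2^{O(k\log|\Lambda|+K)}$, a rational $\varepsilon>0$, and points $x_{i,w}\in\{0,\pm1\}^d$ for $i\in[K]$ and $w:U_i\to\Sigma$, each computable in time $d^{O(1)}$, such that:*

*(i) for every word $W$, the $K$ points $x_{i,W|_{U_i}}$ lie in a ball of radius $\varepsilon$;*

*(ii) for every conflicting selection, the points $x_{i,w_i}$, $i\in I$, lie in no ball of radius $(1+c_pk^{-1/\kappa})\varepsilon$ if $p<\infty$, and in no ball of radius less than $2\varepsilon$ if $p=\infty$.*

*Proof.* For $p<\infty$, we find an explicit upper bound on the $p$-th power of the radius in (i), and an explicit lower bound on it in (ii). Their ratio will be at least $1+\Omega(k^{-1/\kappa})$, which allows a rational choice of $\varepsilon$. Below, $u$ and $\bar u$ belong to a conflicting selection, and $p'=p/(p-1)$.

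**Case 1: $p=\infty$.** Use the coordinates $\Lambda\times\Sigma$. For $\lambda\in U_i$, let $x_{i,w}(\lambda,\sigma)$ be $1$ if $w(\lambda)=\sigma$ and $-1$ otherwise. All other coordinates are $0$. Then (i) holds with $\varepsilon=1/2$ and a center with entries $\pm1/2$.

If the selected partial words were pairwise consistent, each $u(\lambda,\cdot)$ would have at most one nonzero entry. The Cauchy–Schwarz inequality would then give $\|u\|_\Lambda\ge1$, contrary to (7). So two of the selected points are at distance $2$.

**Case 2: $2\le p<\infty$.** Let $x_{i,w}\in\{0,1\}^{\Lambda\times\Sigma}$ be the indicator of the graph of $w$. Put $b=\theta^{1/(p-1)}$. In (i), use $b$ times the indicator of the graph of $W$ as the center. The $p$-th power of each distance is at most

$$
\theta|\Lambda|(1-b)^p+|\Lambda|b^p\le\theta|\Lambda|\big(1-(p-1)b+p^2b^2\big).\tag{10}
$$

In (ii), we may assume that the center $z$ has entries in $[0,1]$. For $s\in[0,1]$ we have $(1-s)^p\ge1-ps+s^p$, as one sees by differentiating. Together with Young's inequality, this gives, for $\pi\in[0,1]$,

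$$
\pi(1-s)^p+(1-\pi)s^p\ge\pi-p\pi s+s^p\ge\pi-(p-1)\pi^{p'} .
$$

Apply this in each coordinate with $\pi=\theta u(\lambda,\sigma)$, the fraction of selected points with a $1$ there. Jensen's inequality with the probability weights $u/|\Lambda|$, followed by (7), gives

$$
\frac1{|\Lambda|}\sum_{\lambda,\sigma}u^{p'}\le\big(\|u\|_\Lambda^2\big)^{1/(p-1)}\le1-\frac{4\eta}{p-1}.
$$

Therefore

$$
\frac1{|I|}\sum_{i\in I}\|x_{i,w_i}-z\|^p\ge\theta|\Lambda|\big(1-(p-1)b+4\eta b\big).
$$

For large $k$, this exceeds (10) by a factor of at least $1+3\eta b$.

**Case 3: $1\le p<2$.** Put

$$
r=\lfloor\eta^2/(8\theta)\rfloor,\qquad\tau=r\theta\in[\eta^2/16,\eta^2/8],\qquad\xi=\theta\sqrt r .
$$

Then $\xi^2=\tau\theta$ is of order $1/k$. Draw $\lambda_1,\dots,\lambda_r\in\Lambda$ and signs $\chi_{j,\sigma}$, $\chi'_i$ for $j\in[r]$, $\sigma\in\Sigma$, $i\in[K]$, all independent and uniform. The coordinates of our space are the $d$ outcomes of this experiment. Vectors are thus random variables, and $\|x\|^p=d\,\mathbb E|x|^p$.

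Let $J_i$ be the first $j$ with $\lambda_j\in U_i$. Define

$$
x_{i,w}=\chi_{J_i,\,w(\lambda_{J_i})}\ \text{ if $J_i$ exists},\qquad x_{i,w}=\chi_i'\ \text{ otherwise.}
$$

The index $J_i$ exists with probability $\tau'=1-(1-\theta)^r\ge\tau(1-\tau/2)$. We write $g_0=\sqrt{2/\pi}$.

*Upper bounds for (i).* Let $S=\sum_j\chi_{j,W(\lambda_j)}$ and $x=x_{i,W|_{U_i}}$. Given the $\lambda_j$, the variable $S$ is a sum of $r$ independent signs, and $x$ is either one of them or independent of them.

For $p=1$, use the center $z=\operatorname{sign}S$. By symmetry, $\mathbb E[xz]=\tau'\,\mathbb E|S|/r$. Since $\mathbb E|S|/\sqrt r\to g_0$, for large $k$ we have

$$
\mathbb E|x-z|=1-\mathbb E[xz]\le1-\xi(g_0-\eta).\tag{11}
$$

For $1<p<2$, use $z=\theta S/(p-1)$. Uniformly in $s\in\mathbb R$,

$$
|1-s|^p\le1-ps+\tfrac{p(p-1)}2s^2+O(|s|^3).
$$

Take $s=xz$, and use $\mathbb E[xS]=\tau'$, $\mathbb ES^2=r$ and $\mathbb E|S|^3=O(r^{3/2})$. For large $k$,

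$$
\mathbb E|x-z|^p\le1-\tfrac{p'}2\xi^2\big(1-\tau-O(\xi)\big)\le1-\tfrac{p'}2\xi^2(1-\eta).\tag{12}
$$

*The mean of a selection.* Let $\bar x=\frac1{|I|}\sum_{i\in I}x_{i,w_i}$. Define the linear map

$$
Y(u)=\theta\sum_{j,\sigma}\chi_{j,\sigma}\,u(\lambda_j,\sigma),
$$

which satisfies $\mathbb EY(u)^2=\xi^2\|u\|_\Lambda^2$ for every array $u$.

Given the $\lambda_j$, write the coefficient of $\chi_{j,\sigma}$ in $\bar x$ as $\theta u(\lambda_j,\sigma)-q_{j,\sigma}$. Here $q_{j,\sigma}$ is the fraction of $i\in I$ with $\lambda_j\in U_i$, $w_i(\lambda_j)=\sigma$ and $J_i<j$. The event $J_i<j$ is independent of $\lambda_j$ and has probability at most $\tau$. Hence

$$
0\le q_{j,\sigma}\le\theta u(\lambda_j,\sigma),\qquad\mathbb E[q_{j,\sigma}\mid\lambda_j]\le\tau\theta u(\lambda_j,\sigma).
$$

By orthogonality of the signs and $|I|\ge64k/\eta^4$,

$$
\mathbb E(\bar x-Y(u))^2\le\sum_{j,\sigma}\mathbb Eq_{j,\sigma}^2+\frac1{|I|}\le\tau\xi^2\|u\|_\Lambda^2+\frac1{|I|}\le\frac{\eta^2\xi^2}4 .
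$$

It follows that

$$
\big(\mathbb E(\bar x-Y(\bar u))^2\big)^{1/2}\le\tfrac32\eta\xi .\tag{13}
$$

*Lower bounds for (ii).* We may assume that the center satisfies $|z|\le1$.

Let $p=1$. For $u'\in\mathcal D$, the variable $Y(u')/\theta$ is a sum of $r$ independent symmetric variables with values in $\{0,\pm1\}$. Each is nonzero with probability at most $1-10\eta$. By Jensen's inequality, $\mathbb E|Y(u')|$ can only grow if we raise this probability to exactly $1-10\eta$. The central limit theorem then gives, for large $k$ and uniformly in $u'$,

$$
\mathbb E|Y(u')|\le\xi\big(g_0\sqrt{1-10\eta}+o(1)\big)\le\xi\big(g_0-\tfrac72\eta\big).
$$

By convexity, the same bound holds for $\bar u$. With (13), we obtain

$$
\frac1{|I|}\sum_i\mathbb E|x_{i,w_i}-z|=1-\mathbb E[\bar xz]\ge1-\xi(g_0-2\eta).
$$

This exceeds (11) by $\eta\xi=\Omega(k^{-1/2})$.

Let $1<p<2$. In the binomial series of $(1+s)^p$, the even coefficients are positive and the odd coefficients after the first are negative. For $|s|\le1$, the even part is therefore at least $1+\frac{p(p-1)}2s^2$, and the odd part has modulus at most $p|s|$. So, pointwise,

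$$
\frac1{|I|}\sum_i(1-x_{i,w_i}z)^p\ge1+\tfrac{p(p-1)}2z^2-p|\bar x||z|\ge1-\tfrac{p'}2\bar x^2 .
$$

By (7) and (13), $\mathbb E\bar x^2\le\xi^2(1-3\eta)$. The resulting lower bound exceeds (12) by $p'\eta\xi^2=\Omega(1/k)$. ∎

*Proof of Theorem 4.* Since $L^*\ge t$, we have

$$
\beta(2/t)\le\beta(1/(t-1))<\beta(1/K_t)-\delta_t.
$$

A $(\gamma_t,\delta_t)$-estimate thus decides (4). Suppose that (4) can be decided in the stated time.

Given a 3-CNF formula with $s$ clauses, apply (PCP). We may assume that $M$ is large. Put $t=\lfloor M^{1/(4C)}\rfloor$, $K=K_t$ and $k=\lfloor ct\rfloor$. Choose the constant $c>0$ so small that $L\le t/2$ and, if $p<\infty$, so that $c_pk^{-1/\kappa}\ge t^{-1/\kappa}\ge\gamma_t$.

Apply Propositions 13 and 14. Let class $i$ consist of the points $x_{i,w}$, one for each entry $w$ of $\mathcal W_i$. This data set has length $B=2^{O(M/t)}$ and is built in time $2^{O((M/t)\log M)}$.

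If $\phi$ is satisfiable, parts (i) of the two propositions and Lemma 12(a) give $V(\varepsilon)=\beta(1/K)$. Otherwise, parts (ii) show that no ball of radius $(1+\gamma_t)\varepsilon$ meets $L$ classes. Lemma 12(b) then gives $V((1+\gamma_t)\varepsilon)\le\beta(2/t)$. We have decided satisfiability in time

$$
2^{O((M/t)\log M)}+2^{t^C+O(Mt^{-\zeta})}=2^{O(M^{1-\zeta/(4C)})}.
$$

Since $M\le s(\log s)^{O(1)}$, this contradicts Assumption 3. ∎

**Remark 15.** For small fixed $\gamma$, the number of balls in Proposition 11 must be $n^{\Omega(\gamma^{-\kappa})}$ in the worst case, with no complexity assumption.

To see this, take the largest even $k$ with $c_pk^{-1/\kappa}\ge\gamma$, and a multiple $K\ge L$ of $k$. Split a large set $\Lambda$ into $k/2$ equal blocks, and use each block as $U_i$ for $2K/k$ values of $i$. Take the $n=K2^{2|\Lambda|/k}$ points $x_{i,w}$ whose words use two fixed symbols.

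Let $W,W'$ be binary words that differ in at least $20\eta|\Lambda|$ positions. In each block, select $W$ for half of the classes and $W'$ for the other half. The resulting profile lies in $\mathcal D$. By Proposition 14, the points of $W$ and those of $W'$ form two members of $\mathcal H_\varepsilon$ that need different balls. The Gilbert–Varshamov bound provides $2^{\Omega(|\Lambda|)}=n^{\Omega(k)}$ words that are pairwise this far apart.

### 2.3. Proofs of Section 1.2

The upper bounds in Corollaries 8 and 9 are special cases of Theorem 1. For the lower bounds, choose a rational $\gamma_t\in[\frac12t^{-1/\kappa},t^{-1/\kappa}]$, or $\gamma_t=1/2$ if $p=\infty$. Let $\delta_t=K_t^{-2}$, so that $L^*=K_t$.

For Corollary 8, take $K_t=t^{\lceil1/\zeta\rceil}$. The two values in (4) are $\log K_t$ and $\log(t/2)<\zeta\log K_t$, so an estimate with error $(1-\zeta)\log K_t$ separates them. For Corollary 9, take $K_t=t$, so that $E_0=t$. In both cases, the excluded running time is $O(2^{t^C}B^{t^{1-\zeta'}})$ for large $t$, with suitable $C$ and $\zeta'>0$. Theorem 4, whose proof uses only large $t$, rules this out. ∎

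## 3. Conclusions

The cost of a sharp learner-agnostic lower bound is governed by the exponent $\min\{L^*,\gamma^{-\kappa}\}$. The first term depends on the loss and is achieved by truncation. The second depends on the norm and is achieved by covering all interactions with slightly larger balls. For finite $p$, many classes are no obstacle to polynomial time once the budget is relaxed. For $p=\infty$, the cross-entropy bound remains inapproximable until the budget is doubled.

These are worst-case statements, and we have not optimized the constants. Theorem 4 concerns growing parameters and leaves a factor $E^{o(1)}$ in the exponent. The optimal exponents for the Wasserstein penalties in Theorem 7 remain to be determined.

## Appendix A. Proof of Theorem 6

Take an integer $K$ and a graph with $N\ge K$ vertices and clique number $\omega$. Identify the vertices with nonzero elements of a field $\mathbb F$ of characteristic two and size $O(N)$. Put $b_v=(v,v^3,v^5)\in\mathbb F^3$.

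No nonempty set of at most six of the $b_v$ sums to zero. Otherwise, by squaring, the first six power sums of the corresponding vertices would vanish, contradicting the nonvanishing of a Vandermonde determinant.

Class $i$ has one point for each pair $(i,g)$ with $g\in\mathbb F^3$. Call $(i,g)$ and $(i',g')$ *compatible* if $g+g'=b_u+b_v$ for some edge $uv$. Introduce one coordinate for each incompatible pair of distinct points. In that coordinate the two points take the values $+1$ and $-1$, and all other points take the value $0$.

Suppose $v_1,\dots,v_K$ is a clique and $g$ is uniform. Then the points $(i,g+b_{v_i})$ are pairwise compatible, and each is uniform in its class.

Conversely, a pairwise compatible set has at most $\max\{4,\omega\}$ points. To see this, translate it so that one member has $g=0$. The other members then correspond to distinct edges. By the property of the $b_v$, the symmetric difference of any two of these edges is again an edge. They therefore form a triangle, or a star whose leaves are pairwise adjacent.

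**(a)** A pairwise compatible set has $\ell_\infty$ radius at most $\varepsilon=1/2$, while an incompatible pair has radius $1$. By Lemma 12, $V(\varepsilon)=\beta(1/K)$ if $\omega\ge K$. For every graph and every $\gamma<1$, we also have

$$
V((1+\gamma)\varepsilon)\le\beta(1/\max\{4,\omega\}).
$$

For each $\zeta'>0$, it is NP-hard to distinguish $\omega\ge N^{1-\zeta'}$ from $\omega\le N^{\zeta'}$ [23]. Taking $\zeta'=\zeta/3$ and $K=\lceil N^{1-\zeta'}\rceil$ proves the hardness claim.

For $\gamma=1$, the $n$ balls of radius $2\varepsilon$ around the data points cover every member of $\mathcal H_\varepsilon$. Use the sets of points in these balls as $\mathcal S$ in the proof of Theorem 1.

**(b)** We reduce from deciding whether $\omega\ge K$, with $K\ge5$. Every point has the same number $D'$ of nonzero coordinates. Let

$$
a=\min_{s\in[0,1]}\big((1-s)^p+(K-1)s^p\big).
$$

Choosing $s$ with $(K-1)s^{p-1}=1/2$ shows that $1-a\ge K^{-O(1)}$.

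For $K$ pairwise compatible points, each coordinate has at most one nonzero entry. Multiplying their sum by the minimizing $s$ gives a center at distance $(D'a)^{1/p}$ from each of them.

For any $K$ points and any center, consider the sum of the $p$-th powers of the distances. A coordinate with one nonzero entry contributes at least $a$, and a coordinate with entries $+1$ and $-1$ contributes at least $2$. If some pair is incompatible, the $p$-th power of the radius is therefore at least $D'a+2(1-a)/K$.

Choose rational $\varepsilon$ and $\gamma\ge B^{-O(1)}$ so that $\varepsilon$ and $(1+\gamma)\varepsilon$ lie strictly between these two radii. By Lemma 12, $V(\varepsilon)=\beta(1/K)$ if $\omega\ge K$, and $V((1+\gamma)\varepsilon)\le\beta(1/(K-1))$ otherwise. These two values differ by more than $\delta=K^{-2}$. ∎

## Appendix B. Proof of Theorem 7

It suffices to construct a set $\mathcal Z$ containing the data points such that, for every $z\in\mathbb R^d$, some $z'\in\mathcal Z$ satisfies

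$$
\|x_j-z'\|\le(1+\gamma)\|x_j-z\|\quad\text{for all }j.\tag{14}
$$

Indeed, (14) gives $h_\gamma(\|x_j-z'\|)\le h(\|x_j-z\|)$. Setting $f(z)=v^{z'}$ for the first such $z'$ defines a Borel classifier and proves the first inequality of the theorem. The second follows by restricting a classifier to $\mathcal Z$.

Let $\gamma'$ be a rational number comparable to $\gamma^{2p+1}$, with a sufficiently small constant depending on $p$. For each positive distance $D'$ between two data points, choose a rational $R\in[4D'/\gamma,5D'/\gamma]$. Consider the points $(x_j,s)\in\mathbb R^{d+1}$, where $s$ ranges over the multiples of $\gamma'R$ in $[-R,R]$. Apply Proposition 11 to them with budget $R$ and slack $\gamma'$, and project the centers to $\mathbb R^d$. These projections and the data points form $\mathcal Z$. The running time is as claimed.

Fix $z$. Let $x_o$ be a nearest data point and let $r=\|x_o-z\|$. If $z'=x_o$ satisfies (14), we are done. Otherwise, some $l$ has $D':=\|x_l-x_o\|>(1+\gamma)\|x_l-z\|$. The triangle inequality gives $\gamma D'/2\le r\le D'$. The corresponding $R$ therefore satisfies

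$$
4r/\gamma\le R\le10r/\gamma^2.
$$

For each $j$ with $\|x_j-z\|\le R$, let $s_j\ge0$ be the largest grid value with $\|x_j-z\|^p+s_j^p\le R^p$. Then

$$
s_j^p\ge R^p-\|x_j-z\|^p-p\gamma'R^p.
$$

All the points $(x_j,\pm s_j)$ lie within distance $R$ of $(z,0)$. They therefore lie within distance $(1+\gamma')R$ of one computed center $(z',s')$. One of $|s'\pm s_j|$ is at least $s_j$, so

$$
\|x_j-z'\|^p\le(1+\gamma')^pR^p-s_j^p\le\|x_j-z\|^p+O(\gamma'R^p)\le\|x_j-z\|^p+\gamma r^p .
$$

Since $r\le\|x_j-z\|$, this proves (14) for these $j$. The case $j=o$ gives $\|z'-z\|\le3r$. Each remaining $j$ has $\|x_j-z\|>4r/\gamma$, so (14) follows for it from the triangle inequality. ∎
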